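# Compensation at Risk: The Least Budget for Linear Queries in the High-Privacy Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Privacy at risk lets a data steward budget for the privacy loss that is likely to occur instead of the largest possible one. Dandekar, Basu and Bressan use it to lower the compensation budget of the Laplace mechanism at no cost in accuracy. We ask how low the budget can go when every mechanism is allowed.

We answer this for each fixed linear query on a finite universe, in the limit of high privacy and large datasets, with error measured in the norm of the sensitivity polytope $K$. When their cost function is charged on the realised privacy loss, the least budget is asymptotically $e^{-H(K)}$ times the budget under pure differential privacy, where $H(K)$ is an entropy of $K$. The lower bound holds for all mechanisms, and a new log-concave noise distribution matches it.

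For the $\ell_1$ ball the factor is $e^{\gamma_{\mathrm E}-1}\approx0.655$, where $\gamma_{\mathrm E}$ is Euler's constant. It becomes about $0.756$ if only two privacy levels may be quoted, as in the original model. The factor $e^{-H(K)}$ never exceeds $2/e$, and for $k$ unrestricted counts it decays exponentially in $k$. We also find the limit when the budget is averaged over independently drawn records.

## 1. Introduction

Dandekar et al. (2020) attach a price to the privacy level of a mechanism. A business entity that publishes at level $\epsilon$ sets aside a compensation proportional to $e^{-c/\epsilon}$ for each stakeholder. They observe that the realised privacy loss is sometimes smaller than its worst case. A data steward can therefore quote a lower level together with the risk of exceeding it, and reserve a smaller budget. They optimise the quoted level for the Laplace mechanism. This leaves open which mechanism the steward should use, and how much any mechanism can save.

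We settle both questions in the following regime. The query is a fixed $k$-dimensional linear query on a finite universe, with sensitivity polytope $K$. The permitted mean error is $k/\epsilon$ in the norm of $K$, which is the error of the $\epsilon$-differentially private $K$-norm mechanism. The level $\epsilon$ tends to zero, and the dataset has at least $\epsilon^{-5}$ records.

Firstly, we construct the *entropic $K$-norm mechanism*. It writes the noise as a combination of the vertices of $K$ and penalises the coefficients by an entropy term. It thereby spends slightly more privacy where the noise is large and slightly less where it is small. Its expected cost, for the worst pair of neighbouring datasets, approaches $e^{-H(K)}e^{-c/\epsilon}$ for an explicit constant $H(K)$.

Secondly, we prove that no mechanism does better. The bound covers biased and non-additive mechanisms, and mechanisms that publish side information. The difficulty is one of precision. A relative change of order $\epsilon$ in the privacy level changes the budget by a constant factor. A lower bound on the error therefore cannot determine the saving, even if its leading constant is exact, unless it also controls the next term.

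For the $\ell_1$ ball, where the $K$-norm mechanism is the Laplace mechanism, the largest limiting saving is about $34.5\%$. It is about $24.4\%$ with the two quoted levels of the original model. The Laplace mechanism itself saves nothing in this limit. Every linear query admits a limiting saving of at least $26.4\%$, and twenty unrestricted counts admit one of about $97.5\%$.

These constants are the same for a whole class of steep cost functions. As a consequence, $H(K)$ also gives the second-order term of the best Rényi privacy guarantee at orders $\alpha$ with $1/\epsilon\ll\alpha=O(1/\epsilon^2)$.

## 2. Background

A dataset $x\in\mathcal X^N$ consists of $N$ records from a finite universe $\mathcal X$. We write $x\sim y$ if $x$ and $y$ differ in one record. A *linear query* has the form $f(x)=\sum_iq(x_i)$ with $q:\mathcal X\to\mathbb R^k$.

**Definition 1 [Sensitivity Polytope.]** The sensitivity polytope of $f$ is
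$$K=\operatorname{conv}\{q(s)-q(t):s,t\in\mathcal X\}.$$
We assume that $K$ has non-empty interior, and write $\|\cdot\|$ for the norm with unit ball $K$.

A single count has $K=[-1,1]$. Records with values $\pm e_1/2,\dots,\pm e_k/2$ give the $\ell_1$ ball. The counts of $k$ unrestricted binary attributes give the cube $[-1,1]^k$.

A mechanism $\mathcal M$ assigns to each $x$ a distribution $P_x$ on an arbitrary output space. An estimate $\hat f\in\mathbb R^k$ is read from the output. The *error* at $x$ is $\mathbb E\|\hat f-f(x)\|$.

**Definition 2 [Privacy at Risk (Dandekar et al., 2020).]** The privacy loss is $L_{x,y}=\ln(p_x(O)/p_y(O))$, where $O\sim P_x$ and $p_x,p_y$ are densities with respect to a common measure. The mechanism has risk $\gamma$ at level $\epsilon_1$ if $\mathbb P(|L_{x,y}|>\epsilon_1)\le\gamma$ for all $x\sim y$.

Risk zero at level $\epsilon_0$ is $\epsilon_0$-differential privacy (Dwork et al., 2006). The probability above is over the noise, called the *explicit* randomness. The *implicit* randomness of the data enters in Definition 4.

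**Definition 3 [$K$-norm Mechanism (Hardt and Talwar, 2010).]** Let $Y_*$ have density proportional to $e^{-\|z\|}$. The $K$-norm mechanism publishes $f(x)+Y_*/\epsilon$.

This mechanism is $\epsilon$-differentially private. Its error is $k/\epsilon$, because $\|Y_*\|\sim\mathrm{Gamma}(k,1)$.

The *high-privacy limit* means that $q$ is fixed, $\epsilon\to0$ and $N\ge\epsilon^{-5}$. Only the lower bounds use the condition on $N$.

## 3. Compensation Budgets: Paying for the Realised Privacy Loss

### 3.1 Cost Models

Let $\phi:[0,\infty]\to[0,\infty]$ be a non-decreasing cost function. Dandekar et al. use $E_{min}+Ee^{-c/s}$ and set $E_{min}=0$ in their study. We do the same, and take $E$ as the unit of money.

**Definition 4 [Budgets.]**

1. The *two-level budget* $B_2(\mathcal M)$ is the infimum of $(1-\gamma)\phi(\epsilon_1)+\gamma\phi(\epsilon_0)$ over $\epsilon_1\le\epsilon_0\le\infty$ and $\gamma\in[0,1]$ such that $\mathcal M$ is $\epsilon_0$-differentially private and has risk $\gamma$ at level $\epsilon_1$.
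2. The *budget* is $B(\mathcal M)=\max_{x\sim y}\mathbb E\,\phi(|L_{x,y}|)$.
3. Let $\mathcal G$ be a distribution on $\mathcal X$. Draw $x$ from $\mathcal G^N$, and obtain $y$ by redrawing a uniformly chosen record. The *average budget* is $B_{\mathcal G}(\mathcal M)=\mathbb E\,\phi(|L_{x,y}|)$, with the expectation over both data and noise.

The first is the model of Dandekar et al. The second lets the steward use the risk at every level for each pair of datasets. Hence $B\le B_2$, and a lower bound on $B$ also applies to any scheme that quotes more levels.

**Definition 5 [Steep Cost.]** A cost function, which may depend on $\epsilon$, is *steep* if there is $p=p(\epsilon)\to\infty$ with $p\epsilon=O(1)$ such that
$$\Phi(u)=\frac{\phi(\epsilon(1+u/p))}{\phi(\epsilon)},\qquad u\ge-p,$$
satisfies the following conditions.

- (S1) $\Phi(u)\le e^u$.
- (S2) $\Phi(u)\to e^u$ for each real $u$ as $\epsilon\to0$.
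- (S3) $u^2\le C\,\Phi(u)$ for $0\le u\le2p/\epsilon$, with $C$ independent of $\epsilon$.

For fixed $c>0$, the cost $e^{-c/s}$ is steep with $p=c/\epsilon$. Indeed $\Phi(u)=\exp(u/(1+u/p))$, which is at least $e^{\min(u,p)/2}$ for $u\ge0$, and $2p/\epsilon=2p^2/c$. The costs $s^p$ and $e^{ps/\epsilon}$ are steep for every $p$ in the stated range.

### 3.2 Two Baselines

The ratio of a budget to $\phi(\epsilon)$ measures the gain from privacy at risk, because a single quoted level cannot bring it below one.

**Proposition 6.** *In the high-privacy limit, an $\epsilon_0$-differentially private mechanism with error at most $k/\epsilon$ on every dataset has $\epsilon_0\ge\epsilon-o(\epsilon^2)$. Hence $\phi(\epsilon_0)\ge(1-o(1))\phi(\epsilon)$ for every steep cost.*

We prove this in Appendix C.

The second baseline is the Laplace mechanism for a count. With noise $X\sim\mathrm{Lap}(1/\epsilon)$, the loss is $\epsilon(|X-1|-|X|)$. For $s<\epsilon$ this gives
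$$\mathbb P(|L|\le s)=\mathbb P\big(|X-\tfrac12|\le\tfrac{s}{2\epsilon}\big)=e^{-\epsilon/2}\sinh(s/2).\tag{1}$$
Thus $|L|=\epsilon$ with probability $(1+e^{-\epsilon})/2$, and $B/\phi(\epsilon)\to1$.

**Remark.** Equation 4 in the arXiv version of Dandekar et al. gives $(1-e^{-s})/(1-e^{-\epsilon})$ in place of (1). Its derivation treats the distances from one output to $f(x)$ and to $f(y)$ as independent variables, which they are not. With (1), the two-level saving in their illustration ($c=1$, $\epsilon=0.5$) is about $8.7\%$ rather than $49\%$. We use their cost model but none of their risk formulas.

## 4. The Entropic $K$-norm Mechanism

### 4.1 Entropy of a Sensitivity Polytope

A *frame* is a list $v_1,\dots,v_n$ of vectors of norm one, distinct up to sign, such that the vectors $\pm v_j$ include all vertices of $K$. The *vertex frame* contains only vertices. For every frame,
$$\|z\|=\min\Big\{\sum_j|a_j|:\sum_ja_jv_j=z\Big\}.$$
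We call a minimiser a *shortest representation* of $z$.

**Definition 7 [Entropy of $K$.]** For a frame and weights $\pi\in(0,\infty)^n$, let $a^\pi(z)$ be the shortest representation of $z$ that minimises $\sum_j|a_j|\ln(|a_j|/(k\pi_j))$. Set
$$H(\pi)=\frac1k\,\mathbb E\sum_j|a_j^\pi(Y_*)|\ln\frac{|a_j^\pi(Y_*)|}{k\pi_j}.$$
The entropy $H(K)$ is the infimum of $H(\pi)$ over positive probability vectors on the vertex frame.

**Lemma 8.** *The map $a^\pi$ is well defined, odd, positively homogeneous and Lipschitz. Each $|a_j^\pi|$ is smooth outside a finite union of hyperplanes. The infimum $H(K)$ is attained at a vector $\pi^*$ satisfying $\mathbb E|a_j^{\pi^*}(Y_*)|=k\pi_j^*$ for all $j$.*

Appendix A contains the proof.

### 4.2 Calibration

**Definition 9 [Entropic $K$-norm Mechanism.]** Fix a frame, weights $\pi$, and numbers $h<H(\pi)$ and $p>1$. Put
$$m_j=k\pi_je^h,\qquad g_j(t)=\ln\frac{pt+m_j}{t+pm_j},\qquad\Psi_j(a)=\int_0^{|a|}\Big(1+\frac{g_j(t)}p\Big)dt,$$
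$$U(z)=\min\Big\{\sum_j\Psi_j(a_j):\sum_ja_jv_j=z\Big\}.$$
The mechanism publishes $f(x)+Y/\epsilon$, where $Y$ has density proportional to $e^{-U}$.

The function $g_j$ is a bounded version of $\ln(t/m_j)$. Replacing it by zero recovers the $K$-norm mechanism.

**Theorem 10.** *Let $f$ be any query with $f(x)-f(y)\in K$ for all $x\sim y$. Fix the frame, $\pi$ and $h$, and let $\epsilon\to0$ and $p\to\infty$. The entropic $K$-norm mechanism has the following properties.*

*(a) Its error is eventually at most $k/\epsilon$ on every dataset.*

*(b) $|L_{x,y}|\le\epsilon\,\|f(x)-f(y)\|\,(1+(\ln p)/p)$.*

*(c) If $f(x)-f(y)=\sum_jt_jv_j$ with $\sum_j|t_j|\le1$, then for either sign, uniformly in $x$ and $y$,*
$$\mathbb E\,e^{p(\pm L_{x,y}/\epsilon-1)}\le\frac{e^{-h}}2\sum_j|t_j|\,\frac{\mathbb E|a_j^\pi(Y_*)|}{k\pi_j}+o(1).$$

The proof is in Appendix B. By (b), the mechanism retains pure differential privacy at level $(1+o(1))\epsilon$.

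## 5. The Minimum Compensation Budget

We first state the general lower bound. Fix a distribution $\mathcal G$ of full support, and a frame whose vectors have the form $q(s)-q(t)$. The vertex frame is one such frame. Let $\mathbb P_j$ denote the experiment in item 3 of Definition 4, conditioned on $f(x)-f(y)=\pm v_j$. Put
$$\beta_j=\mathbb E_j\,\phi(|L_{x,y}|)/\phi(\epsilon).$$

**Theorem 11.** *Let the cost be steep. Consider any mechanisms whose error, averaged over $x$ drawn from $\mathcal G^N$, is at most $k/\epsilon$. In the high-privacy limit, every fixed $\pi\in(0,\infty)^n$ satisfies*
$$\liminf\sum_j\pi_j\beta_j\ge e^{-H(\pi)}.$$

The proof is in Appendix C. It shows that the rescaled error of any competitive mechanism converges in law to $Y_*$. It then expands a Cramér–Rao type identity to the next order around this law.

### 5.1 The Case of Explicit Randomness

**Theorem 12.** *Let the cost be steep. In the high-privacy limit,*
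$$\inf_{\mathcal M}\frac{B(\mathcal M)}{\phi(\epsilon)}\to e^{-H(K)},$$
*where the infimum is over all mechanisms with error at most $k/\epsilon$ on every dataset.*

*Proof.* Use the vertex frame and $\pi^*$. Since $\beta_j\le B/\phi(\epsilon)$, Theorem 11 gives the lower bound. By (S1),
$$\phi(|L|)/\phi(\epsilon)\le e^{p(L/\epsilon-1)}+e^{p(-L/\epsilon-1)}.\tag{2}$$
Theorem 10 and Lemma 8 therefore give an admissible mechanism with $B/\phi(\epsilon)\le e^{-h}+o(1)$. Let $h\uparrow H(K)$. ∎

The Rényi privacy level of order $\alpha$ is $R=\max_{x\sim y}D_\alpha(P_x\|P_y)$ (Mironov, 2017).

**Corollary 13.** *In the high-privacy limit, suppose that $\alpha\epsilon\to\infty$ and $\alpha\epsilon^2=O(1)$. The infimum of $R$ over all mechanisms with error at most $k/\epsilon$ on every dataset is*
$$\epsilon-\frac{H(K)+\ln2+o(1)}{\alpha-1}.$$

*Proof.* Put $\lambda=\alpha-1$, $p=\lambda\epsilon$ and $\phi(s)=e^{\lambda s}$. Theorem 10 with $\pi^*$ gives $e^{\lambda R}\le e^p(e^{-h}/2+o(1))$ for each $h<H(K)$.

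Conversely, let $R$ be finite. Rényi divergence is non-decreasing in its order, so
$$\mathbb Ee^{\lambda|L_{x,y}|}\le e^{\lambda D_\alpha(P_x\|P_y)}+e^{(\lambda-1)D_\lambda(P_y\|P_x)}\le2e^{\lambda R}.$$
Theorem 12 now gives $2e^{\lambda R}\ge e^p(e^{-H(K)}-o(1))$. ∎

### 5.2 The Case of Explicit and Implicit Randomness

Take as the frame all differences $q(s)-q(t)$ of norm one, up to sign. Let $\pi_j^{\mathcal G}$ be the probability that $q(s)-q(t)=\pm v_j$ for independent $s,t$ drawn from $\mathcal G$.

**Theorem 14.** *Let the cost be steep, and fix $\mathcal G$ of full support. In the high-privacy limit,*
$$\inf_{\mathcal M}\frac{B_{\mathcal G}(\mathcal M)}{\phi(\epsilon)}\to e^{-H(\pi^{\mathcal G})}.$$
*The mechanism may depend on $\mathcal G$. The limit is the same whether the error bound $k/\epsilon$ is required on every dataset or only on average under $\mathcal G^N$.*

*Proof.* We have $B_{\mathcal G}/\phi(\epsilon)\ge\sum_j\pi_j^{\mathcal G}\beta_j$, so Theorem 11 gives the lower bound.

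For the upper bound, use Definition 9 with $\pi=\pi^{\mathcal G}$. The finitely many differences of norm below one contribute $o(1)$, by Theorem 10(b) and (S1). By (2) and Theorem 10(c), the others contribute at most
$$e^{-h}\sum_j\mathbb E|a_j^\pi(Y_*)|/k+o(1)=e^{-h}+o(1).$$
Let $h\uparrow H(\pi^{\mathcal G})$. ∎

For a count of an attribute with prevalence $\theta\in(0,1)$, the limit is $2\theta(1-\theta)e^{\gamma_{\mathrm E}-1}$.

### 5.3 The Case of Two Privacy Levels

We now return to the budget and the geometry of Dandekar et al. Let $\mathrm{kl}$ denote the relative entropy of two Bernoulli distributions, and set
$$\omega(\gamma)=\gamma(1-\ln\gamma),\qquad H_2=\max_{0\le\gamma\le1}\mathrm{kl}(\omega(\gamma)\,\|\,\gamma).$$

**Theorem 15.** *Let the cost be steep, and let $K$ be the $\ell_1$ ball in any fixed dimension. In the high-privacy limit, the infimum of $B_2(\mathcal M)/\phi(\epsilon)$ over all mechanisms with error at most $k/\epsilon$ on every dataset tends to $e^{-H_2}$.*

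Numerically, $H_2\approx0.2796$ and $e^{-H_2}\approx0.756$, at a risk of about $0.36$. The matching noise has independent coordinates, and its log-density has two slopes on each side of zero. The proof is in Appendix D.

### 5.4 Illustration

The next theorem evaluates the entropy. We write $\psi$ for the digamma function.

**Theorem 16.**

*(a) For the $\ell_1$ ball, $H(K)=1-\gamma_{\mathrm E}$. Whenever all facets of $K$ are simplices, $H(K)\ge1-\gamma_{\mathrm E}$.*

*(b) For the cube, $H(K)=\psi(k+1)-\ln k+(k-1)(\ln2-\tfrac12)$.*

*(c) For a histogram with $d$ bins, viewed in the hyperplane of fixed total, $H(K)\to\ln2+2(1-\gamma_{\mathrm E})$ as $d\to\infty$.*

*(d) Every sensitivity polytope has $H(K)\ge1-\ln2$.*

Appendix E contains the proof. The table lists the resulting limits in Theorem 12.

| Query | Least budget divided by $\phi(\epsilon)$ |
|---|---|
| One count, or any $\ell_1$ ball | $0.655$ |
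| Histogram, as $d\to\infty$ after $\epsilon\to0$ | $0.215$ |
| Ten unrestricted counts | $0.167$ |
| Twenty unrestricted counts | $0.025$ |
| Any linear query | at most $2/e\approx0.736$ |

The savings for the cube require a change of mechanism. If $f(x)-f(y)$ is a vertex of the cube, the $K$-norm mechanism has $|L_{x,y}|=\epsilon$ with probability tending to one. Its ratio therefore tends to one.

## 6. Related Work

**Cost models.** Ghosh and Roth (2015) and Hsu et al. (2014) price the worst-case privacy level. Chen et al. (2016) let privacy costs depend on the realised outcome. The two-level budget and the cost $e^{-c/s}$ are due to Dandekar et al. (2020), whose notion of risk combines those of Machanavajjhala et al. (2008) and Hall et al. (2012). We know of no earlier work that minimises their budget over mechanisms.

**Optimal noise.** Under pure differential privacy, Geng and Viswanath (2016) find the optimal additive scalar noise, and Awan and Slavković (2021) identify the best norm for the $K$-norm mechanism. Koufogiannis et al. (2015) prove optimality of Laplace noise under Lipschitz privacy. Lemma 18 below is a limiting statement of the same kind.

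Alghamdi et al. (2022, 2023) optimise Kullback–Leibler divergence, which leads to Fisher information at small sensitivity. The closest work to Corollary 13 is that of Gilani et al. (2025). They minimise Rényi divergence over additive scalar noise by solving a convex programme numerically. Corollary 13 is restricted to high privacy and large orders, but it is explicit and covers vector queries and all mechanisms.

**Techniques.** Lutwak et al. (2005) prove Cramér–Rao inequalities for powers of the score. The link between exponential penalties and entropy over the optimal dual solutions of a linear programme appears in Cominetti and San Martín (1994), and motivates Definition 7. On each facet, $a^\pi$ is a weighted form of the maximum-entropy coordinates of Sukumar (2004). We also use exchangeable pairs (Stein, 1986) and the difference identity for box splines (de Boor et al., 1993).

## 7. Conclusion and Future Works

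For a fixed linear query in the high-privacy limit, privacy at risk lowers the compensation budget by a constant factor and no more. This factor is the exponential of an entropy of the sensitivity polytope, and purely private log-concave noise approaches it.

Our results give no rate of convergence and do not determine the optimum at a fixed level such as $\epsilon=0.5$. We also make no claim of efficient sampling when $K$ has many vertices. Finally, Theorem 16 places the infimum of $H(K)$ over all sensitivity polytopes between $1-\ln2$ and $1-\gamma_{\mathrm E}$. We do not know whether the $\ell_1$ ball attains it.

## Appendix A. Proof of Lemma 8 (Section 4.1)

Let $\Gamma$ be the cone over a facet of $K$, and let $\ell$ be the linear functional equal to one on that facet. After changing signs, we may assume $\ell(v_j)\ge0$ for all $j$. Let $V$ be the matrix whose columns are the frame vectors with $\ell(v_j)=1$. It has rank $k$.

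Every representation of $z\in\Gamma$ satisfies $\|z\|=\sum_ja_j\ell(v_j)\le\sum_j|a_j|$. The shortest ones are therefore the vectors $b\ge0$ with $Vb=z$, padded with zeros. The objective is strictly convex on this compact convex set, so the minimiser is unique. Oddness is immediate. Homogeneity follows because $\sum_jb_j=\|z\|$ is fixed.

For $z$ in the interior of $\Gamma$, some feasible $b$ is strictly positive. Since $t\ln t$ has slope $-\infty$ at zero, the minimiser is strictly positive too. The Lagrange conditions characterise it as $b_j=\pi_je^{\lambda\cdot v_j}$ for some $\lambda\in\mathbb R^k$.

With $D=\operatorname{diag}(b)$, the map $\lambda\mapsto z$ has the invertible Jacobian $VDV^\top$. Hence $b$ is smooth in $z$. By Cramer's rule and the Cauchy–Binet formula (see Ben-Tal and Teboulle, 1990), its Jacobian is
$$DV^\top(VDV^\top)^{-1}=\sum_J\frac{\det(D_J)\det(V_J)^2}{\det(VDV^\top)}\,V_J^{-1}.$$
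Here $J$ runs over the sets of $k$ independent columns, and $V_J^{-1}$ is padded with zero rows. This is a convex combination of finitely many fixed matrices, so $b$ is Lipschitz on the interior of $\Gamma$.

For a boundary point $z$, put $z_t=z+tV\mathbf1$. The vector $b(z)+t\mathbf1$ is feasible for $z_t$. The limit of $b(z_t)$ as $t\downarrow0$ is therefore optimal for $z$, and equals $b(z)$. Thus $a^\pi$ is Lipschitz on each of finitely many closed cones covering $\mathbb R^k$, and hence everywhere.

Now use the vertex frame. The function $H$ is continuous, since $|H(\pi)-H(\pi')|\le\max_j|\ln(\pi_j/\pi_j')|$. The only shortest representation of the vertex $v_j$ is $e_j$. By compactness, every shortest representation of a point near $v_j$ has $|a_j|\ge1/2$. So $\mathbb E|a_j^\pi(Y_*)|$ is bounded away from zero uniformly in $\pi$, and $H(\pi)\to\infty$ at the boundary of the probability simplex. A minimiser $\pi^*$ therefore exists.

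Let $\pi_j'=\mathbb E|a_j^{\pi^*}(Y_*)|/k$, which is a positive probability vector. Using $a^{\pi^*}$ as a candidate for $\pi'$ gives $H(\pi')\le H(\pi^*)-\mathrm{KL}(\pi'\|\pi^*)$. Hence $\pi'=\pi^*$. ∎

## Appendix B. Proof of Theorem 10 (Section 4.2)

The function $g_j$ is strictly increasing and converges to $\ln(t/m_j)$ for $t>0$. It satisfies
$$|g_j(t)|\le\min\{\ln p,\ |\ln(t/m_j)|\},\qquad e^{g_j(t)}\le t/m_j+1/p.\tag{3}$$
So $\Psi_j$ is strictly convex, and $U$ is convex and even with
$$|U(z)-\|z\||\le\|z\|(\ln p)/p\le\|z\|/2.$$
The minimiser $\tilde a(z)$ in the definition of $U$ is unique, and $\sum_j|\tilde a_j(z)|\le3\|z\|$. The density of $Y$ converges pointwise to that of $Y_*$ and is bounded by a constant times $e^{-\|z\|/2}$. These bounds justify each use of dominated convergence below.

**Convergence of the coefficients.** We claim that $z_p\to z$ implies $\tilde a(z_p)\to a^\pi(z)$. Comparing $\tilde a=\tilde a(z_p)$ with $a^\pi(z_p)$ gives
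$$p\Big(\sum_j|\tilde a_j|-\|z_p\|\Big)+\sum_j\int_0^{|\tilde a_j|}g_j\le\sum_j\int_0^{|a_j^\pi(z_p)|}g_j.$$
The first term is non-negative, and $\int_0^tg_j\to t\ln(t/m_j)-t$ locally uniformly. Every limit point of $\tilde a$ is thus a shortest representation of $z$ at which $\sum_j(|a_j|\ln(|a_j|/m_j)-|a_j|)$ is no larger than at $a^\pi(z)$. On shortest representations, this sum differs from the objective of Definition 7 by a constant. Uniqueness proves the claim.

**Subgradients.** For every $t$,
$$U(z+tv_j)-U(z)\le\Psi_j(\tilde a_j(z)+t)-\Psi_j(\tilde a_j(z)).$$
Hence every subgradient $\lambda\in\partial U(z)$ satisfies
$$\lambda\cdot v_j\in\partial\Psi_j(\tilde a_j(z)).\tag{4}$$

**Part (a).** Integration by parts and (4) give
$$k=\mathbb E[Y\cdot\nabla U(Y)]=\mathbb E\sum_j|\tilde a_j|\Big(1+\frac{g_j(|\tilde a_j|)}p\Big)\ge\mathbb E\|Y\|+\frac1p\,\mathbb E\sum_j|\tilde a_j|\,g_j(|\tilde a_j|),$$
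where $\tilde a=\tilde a(Y)$. The last expectation tends to $k(H(\pi)-h)>0$. So $\mathbb E\|Y\|\le k$ eventually.

**Part (b).** With $v=f(x)-f(y)$, the loss is $L=U(Y+\epsilon v)-U(Y)$. By (3) and (4), every subgradient has $|\lambda\cdot v_j|\le1+(\ln p)/p$ for all $j$. This proves (b).

**Part (c).** For $s=\pm1$ and $\lambda\in\partial U(z)$, (3) and (4) give
$$e^{p(s\lambda\cdot v_j-1)}\le(s\tilde a_j(z))_+/m_j+1/p.$$
When $s\tilde a_j(z)\le0$, this uses $s\lambda\cdot v_j\le1+g_j(0)/p$. Convexity of the exponential and $e^{-p}\le1/p$ now give
$$e^{p(\pm\lambda\cdot v-1)}\le\sum_j(\pm t_j\tilde a_j(z))_+/m_j+1/p.$$
Since $U$ is convex, $L\le\epsilon\lambda\cdot v$ for $\lambda\in\partial U(Y+\epsilon v)$, and $-L\le-\epsilon\lambda\cdot v$ for $\lambda\in\partial U(Y)$.

By the convergence of the coefficients and the oddness of $a^\pi$,
$$\mathbb E\,(s\tilde a_j(Y+\epsilon v))_+\to\tfrac12\,\mathbb E|a_j^\pi(Y_*)|.$$
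This holds along every sequence of shifts $v\in K$, including $v=0$, and hence uniformly. Part (c) follows. ∎

## Appendix C. Proofs of Theorem 11 (Section 5) and Proposition 6 (Section 3.2)

It suffices to consider a sequence $\epsilon\to0$ along which all $\beta_j$ are bounded. Constants $C$ below do not depend on $\epsilon$ or on the truncation parameters $M$ and $t$. We write $\partial_j$ for the derivative in direction $v_j$.

Let $Y=\epsilon(\hat f-f(x))$ be the rescaled error, so that $\mathbb E\|Y\|\le k$. Define
$$\sigma=2\tanh(L_{x,y}/2),\qquad u=p(|\sigma|/\epsilon-1).$$
Since $|\sigma|\le\min(2,|L_{x,y}|)$, condition (S3) gives
$$\mathbb E_j\Phi(u)\le\beta_j,\qquad\mathbb E_ju_+^2\le C.\tag{5}$$

Under $\mathbb P_j$, define the sign $S$ by $f(x)-f(y)=Sv_j$. Let $\xi_1,\dots,\xi_n$ be uniform on $[-\frac12,\frac12]$, independent of each other and of everything else. Put
$$W=Y+\epsilon\sum_i\xi_iv_i,$$
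and let $W_j$ be the same sum with $\xi_j$ replaced by $S/2$. The vector $W$ has a density, because the frame spans $\mathbb R^k$.

**Lemma 17.** *Under $\mathbb P_j$, the law of $(Y,S)$ is within $C\epsilon^{5/2}$ in total variation of the product of the unconditional law of $Y$ and a fair sign. Moreover, every bounded Lipschitz function $F$ satisfies*
$$|\mathbb E\,\partial_jF(W)|\le\mathbb E_j\big[|F(W_j)|(1+u/p)\big]+C\epsilon^{3/2}\|F\|_\infty.\tag{6}$$

*Proof.* For $s=\pm1$, the probability that $f(x)-f(y)=sv_j$ given $x$ is an average of $N$ independent, identically distributed variables in $[0,1]$. Their mean is positive and does not depend on $s$ or $N$. The output depends on the pair only through $x$. The total variation distance is therefore $O(N^{-1/2})$.

The expression $(2-\sigma)p_x=4p_xp_y/(p_x+p_y)$ is symmetric in $x$ and $y$. So is
$$Y+\epsilon Sv_j/2=\epsilon\big(\hat f-(f(x)+f(y))/2\big).$$
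Exchanging $x$ and $y$ preserves the law of the pair and flips $S$. For every bounded measurable $b$ we obtain
$$2\,\mathbb E_j[S\,b(Y+\epsilon Sv_j/2)]=\mathbb E_j[S\sigma\,b(Y+\epsilon Sv_j/2)].$$

Take $b(z)=\mathbb EF(z+\epsilon\sum_{i\ne j}\xi_iv_i)$. Up to $C\epsilon^{5/2}\|F\|_\infty$, the left side equals
$$\mathbb E[b(Y+\epsilon v_j/2)-b(Y-\epsilon v_j/2)]=\epsilon\,\mathbb E\,\partial_jF(W).$$
The absolute value of the right side is at most $\mathbb E_j[|F(W_j)||\sigma|]$. Dividing by $\epsilon$ gives (6). ∎

**Lemma 18.** *$Y$ converges in law to $Y_*$.*

*Proof.* The bound $\mathbb E\|Y\|\le k$ gives tightness. Let $\nu$ be a limit point, so that $\int\|z\|\,d\nu\le k$. By (5) and Lemma 17,
$$\Big|\int\partial_jF\,d\nu\Big|\le\int|F|\,d\nu$$
for every smooth, compactly supported $F$.

Each mollification $\nu_\kappa$ of $\nu$ by a non-negative kernel thus satisfies $|\partial_j\nu_\kappa|\le\nu_\kappa$ for all $j$. Hence $\nu_\kappa$ is positive, and its logarithm is $1$-Lipschitz in $\|\cdot\|$. Shrinking the kernel and applying the Arzelà–Ascoli theorem shows that $\nu$ has a density $e^{-Q}$ with $Q$ $1$-Lipschitz.

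Integration by parts, justified by the finite first moment, gives
$$k=\int z\cdot\nabla Q\,d\nu\le\int\|z\|\,d\nu\le k.$$
So $z\cdot\nabla Q=\|z\|$ almost everywhere. Integrating along rays gives $Q(z)=Q(0)+\|z\|$. ∎

Write $u_t$ for $u$ clipped to $[-t,t]$.

**Lemma 19.** *There are variables $A_j\ge0$ such that, under $\mathbb P_j$, $A_j$ converges in law to $|a_j^\pi(Y_*)|$ and $\mathbb E_jA_j^4\le C$. For every $t\ge1$ they satisfy*
$$\liminf\sum_j\mathbb E_j[A_ju_t]\ge-Ct^{-1/2}.$$

*Proof.* **Test functions.** For $1\le M\le4\ln p$ and $r=\|z\|$, define
$$\eta(r)=\int_0^r\min\{1,e^{(s-M)/2}\}\,ds,\qquad F_j(z)=a_j^\pi(z)\Big(1-\frac{\eta(r)}r\Big),\qquad A_j=|F_j(W_j)|.$$
We have $0\le\eta/r\le\eta'\le1$. By Lemma 8, the gradient of $F_j-a_j^\pi$ is at most $C\eta'(r)$ almost everywhere. In particular, the $F_j$ are Lipschitz uniformly in $M$. Since $\sum_jF_jv_j=z(1-\eta/r)$,
$$\sum_j|F_j|=r-\eta\le M,\qquad\sum_j\partial_jF_j=k-\eta'-(k-1)\eta/r.\tag{7}$$

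**Effect of the smoothing.** Let $e_\epsilon$ denote any quantity that is $O(\epsilon)$ uniformly in $M$, and is $o(\epsilon)$ when $M=4\ln p$. We claim that
$$\mathbb E\|W\|\le k+e_\epsilon,\qquad\mathbb E_j|F_j(W_j)|=\mathbb E|F_j(W)|+e_\epsilon.\tag{8}$$
By Lemma 17, we may use the product law of $(Y,S)$ at a cost of $CM\epsilon^{5/2}$. Then $W$ and $W_j$ both have the form $Y+\epsilon\zeta$, where $\zeta$ is bounded, centred and independent of $Y$. The Lipschitz bounds give the $O(\epsilon)$ estimate.

Now let $M=4\ln p$. The Lipschitz constant of $|F_j|-|a_j^\pi|$ tends to zero on bounded sets. The functions $|a_j^\pi|$ and $\|\cdot\|$ are smooth off finitely many hyperplanes. By Lemma 18, with limiting probability arbitrarily close to one, $Y$ lies in a compact set avoiding these hyperplanes. On that set the first-order Taylor term has mean zero, and the remainder is uniformly $o(\epsilon)$. Elsewhere the change is at most $C\epsilon$. This proves (8).

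**The basic inequality.** Sum (6) over $j$ with $F=F_j$, and use (7) and (8). The term $CM\epsilon^{3/2}$ is $o(\epsilon)$. With $r=\|W\|$ we get
$$\mathbb E\big[\eta-\eta'-(k-1)\eta/r\big]\le\frac1p\sum_j\mathbb E_j[A_ju]+e_\epsilon.$$
From the definition, $\eta'\le\eta/2+e^{-M/2}$ and $\eta\ge(r-M)_+$. Treating $r\ge4k$ and $r<4k$ separately gives $(k-1)\eta/r\le\eta/4+Ce^{-M/2}$. Therefore
$$\tfrac14\,\mathbb E(\|W\|-M)_+\le\frac1p\sum_j\mathbb E_j[A_ju]+Ce^{-M/2}+e_\epsilon.\tag{9}$$

**Moments.** We have $A_j\le M$ and $\epsilon=O(1/p)$. So (5) and (9) give
$$\mathbb P(\|W\|>M+1)\le C(e^{-M/2}+M/p)\qquad(1\le M\le4\ln p).$$
Integrating this tail bound yields
$$\mathbb E\min(\|W\|,4\ln p)^4\le C+C(\ln p)^5/p\le C.$$

From now on fix $M=4\ln p$. Since $A_j\le\min(\|W_j\|,M)$, Lemma 17 gives $\mathbb E_jA_j^4\le C$. Since $F_j\to a_j^\pi$ locally uniformly, Lemmas 17 and 18 give the convergence in law.

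**Conclusion.** The left side of (9) is non-negative, $e^{-M/2}=p^{-2}$, and $pe_\epsilon\to0$. Hence $\liminf\sum_j\mathbb E_j[A_ju]\ge0$. Finally, $u\le u_t+u\mathbf1\{u>t\}$, and Hölder's inequality with (5) gives
$$\mathbb E_j[A_ju\mathbf1\{u>t\}]\le(\mathbb E_jA_j^4)^{1/4}(\mathbb E_ju_+^2)^{1/2}\,\mathbb P_j(u>t)^{1/4}\le Ct^{-1/2}.\qquad∎$$

**Proof of Theorem 11.** Put $m_j=k\pi_je^{H(\pi)}$. Young's inequality for the exponential gives
$$A_ju_t\le A_j\ln(A_j/m_j)-A_j+m_je^{u_t}.$$
By Lemma 19 and Definition 7,
$$\sum_j\mathbb E_j[A_j\ln(A_j/m_j)-A_j]\to-k.$$
Since $\Phi$ is monotone, the convergence in (S2) is uniform on $[-t,t]$. Hence, uniformly in $u$,
$$e^{u_t}\le(1+o(1))\,\Phi(u)+e^{-t}.\tag{10}$$
Combining these facts with (5) and Lemma 19 gives
$$ke^{H(\pi)}\liminf\sum_j\pi_j(\beta_j+e^{-t})\ge k-Ct^{-1/2}.$$
Let $t\to\infty$. ∎

**Proof of Proposition 6.** Suppose that $\epsilon_0\le\epsilon-\delta\epsilon^2$ along a sequence, for some $\delta\in(0,1)$. Use the vertex frame, any $\mathcal G$ of full support, and the cost $e^{-1/s}$, so that $p=1/\epsilon$. Then $\beta_j\le1$ and $u_t\le-\delta$. Since $\sum_j\mathbb E_jA_j\to k$, Lemma 19 gives $k\delta\le Ct^{-1/2}$ for all $t\ge1$, which is impossible.

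For a general steep cost it follows that $p(\epsilon_0/\epsilon-1)\ge-o(1)$. Condition (S2) gives the second claim. ∎

## Appendix D. Proof of Theorem 15 (Section 5.3)

Use the frame $e_1,\dots,e_k$. Then $a_j^\pi(z)=z_j$, and $|a_j^\pi(Y_*)|$ is a standard exponential variable. The integral of such a variable over an event of probability at most $\gamma$ is at most $\omega(\gamma)$, with equality for its upper tail of probability $\gamma$.

**Lower bound.** Take mechanisms with admissible triples $(\epsilon_1,\epsilon_0,\gamma)$ for which
$$\beta=\frac{(1-\gamma)\phi(\epsilon_1)+\gamma\phi(\epsilon_0)}{\phi(\epsilon)}$$
is bounded. Since $\beta_j\le\beta$, Lemma 19 applies. Let $w_i$ be $p(\epsilon_i/\epsilon-1)$ clipped to $[-t,t]$. Then
$$u_t\le w_1+(w_0-w_1)\mathbf1\{|L_{x,y}|>\epsilon_1\}.$$

The quantile function of $A_j$ converges in $L^1$ to that of the exponential distribution. Writing $\omega=\omega(\gamma)$, we obtain, uniformly in $\gamma$,
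$$\mathbb E_j[A_ju_t]\le(1-\omega)w_1+\omega w_0+o(1).$$
The Gibbs variational inequality and (10) give
$$(1-\omega)w_1+\omega w_0\le\mathrm{kl}(\omega\|\gamma)+\ln\big((1-\gamma)e^{w_1}+\gamma e^{w_0}\big)\le H_2+\ln(\beta+e^{-t}+o(1)).$$
By Lemma 19, $H_2+\ln(\liminf\beta+e^{-t})\ge-Ct^{-1/2}$. Letting $t\to\infty$ gives $\liminf\beta\ge e^{-H_2}$.

**Upper bound.** Let $\gamma=e^{-\tau}\in(0,1)$ attain $H_2$, and put $\omega=\omega(\gamma)>\gamma$. For $h<H_2$, set
$$w_0=\ln\frac\omega\gamma-h,\qquad w_1=\ln\frac{1-\omega}{1-\gamma}-h.$$
Let $\Psi$ be continuous, with slope $1+w_1/p$ on $[0,\tau]$ and slope $1+w_0/p$ beyond $\tau$. Publish $f(x)+Y/\epsilon$, where the coordinates of $Y$ are independent with density proportional to $e^{-\Psi(|z|)}$.

Integration by parts gives
$$1=\mathbb E[|Y_1|\Psi'(|Y_1|)]=\mathbb E|Y_1|+\frac{H_2-h+o(1)}p.$$
So the error is eventually at most $k/\epsilon$. The mechanism is differentially private at level $\epsilon_0=\epsilon(1+w_0/p)$.

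Fix $0<\delta<w_0-w_1$, and put $\epsilon_1=\epsilon(1+(w_1+\delta)/p)$. We show that the risk at level $\epsilon_1$ is at most $\gamma+o(1)$. By compactness, it suffices to treat shifts $v^\epsilon\in K$ that converge to some $v$. If $\|v\|<1$, the risk is eventually zero.

Otherwise, let $J$ be the support of $v$. Fix a noise value $z$ with no $|z_j|$ in $\{0,\tau\}$. For small $\epsilon$, the loss at $z$ is
$$\epsilon\sum_jv_j^\epsilon\operatorname{sgn}(z_j)\Psi'(|z_j|).$$
Its absolute value is eventually below $\epsilon_1$ in each of two cases.

- The numbers $v_jz_j$, $j\in J$, do not all have the same sign. Then $|L|/\epsilon$ has a limit below one.
- Every $j\in J$ has $|z_j|<\tau$. Then $|L|/\epsilon\le1+(w_1+o(1))/p$, since $v_j^\epsilon\to0$ for $j\notin J$.

Under $Y_*$ the signs are fair and independent of the magnitudes. The remaining set therefore has probability at most $2^{1-|J|}|J|\gamma\le\gamma$. Dominated convergence gives the bound on the risk. By (S2),
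$$B_2/\phi(\epsilon)\le(1-\gamma)e^{w_1+\delta}+\gamma e^{w_0}+o(1)\le e^{\delta-h}+o(1).$$
Let $\delta\downarrow0$ and $h\uparrow H_2$. ∎

## Appendix E. Proof of Theorem 16 (Section 5.4)

Write $Y_*=r\Theta$, where $r\sim\mathrm{Gamma}(k,1)$ is independent of $\Theta\in\partial K$. Given its facet, $\Theta$ is uniform on that facet. The numbers $w_j=|a_j^\pi(\Theta)|$ form a probability vector. Since $\mathbb E[r\ln r]=k\psi(k+1)$,
$$H(\pi)=\psi(k+1)-\ln k+\mathbb E\,\mathrm{KL}(w\|\pi).\tag{11}$$

We use two further facts. First, a uniform probability vector with $s$ entries has mean Shannon entropy $\psi(s+1)-\psi(2)$, and $\psi(2)=1-\gamma_{\mathrm E}$. Second, $H(\pi)$ is convex, because relative entropy is jointly convex. If the linear symmetries of $K$ act transitively on its vertices, the uniform $\pi$ is therefore optimal. The vector $w$ then has maximum entropy subject to its mean.

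**Part (a).** If the facets are simplices, $w$ is a uniform probability vector on the $k$ vertices of the facet. By Lemma 8, $\pi_j^*=\mathbb Ew_j\le1/k$. Equation (11) gives
$$H(K)=\psi(2)+\sum_j\pi_j^*\ln\frac1{k\pi_j^*}\ge\psi(2).$$
For the $\ell_1$ ball, $\pi_j^*=1/k$ and equality holds.

**Part (b).** The cube has $2^{k-1}$ pairs of vertices. On a facet, the maximum-entropy distribution has $k-1$ independent free coordinates. Each has mean entropy $-2\int_0^1s\ln s\,ds=1/2$. Substituting in (11) proves (b).

**Part (c).** Here $k=d-1$, and the vertices $e_i-e_j$ form $\binom d2$ pairs. A facet is specified by a set of $s$ positive coordinates. On it, the positive and negative parts of $\Theta$ are independent uniform probability vectors with $s$ and $d-s$ entries. The shortest representations are their couplings, and the product coupling has maximum entropy. Hence
$$H(K)=\psi(d)-\ln(d-1)+\ln\binom d2+2\psi(2)-\mathbb E[\psi(s+1)+\psi(d-s+1)].$$
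The probability of $s$ is proportional to $\binom ds/((s-1)!\,(d-s-1)!)$. This is a hypergeometric law with mean $d/2$ and variance $O(d)$. By Chebyshev's inequality and $\psi(s+1)=\ln s+O(1/s)$, the expectation is $2\ln(d/2)+o(1)$. This proves (c).

**Part (d).** Write $\operatorname{Ent}(A)=\mathbb E[A\ln A]-\mathbb EA\ln\mathbb EA$ and $A_j=|a_j^{\pi^*}(Y_*)|$. By Lemma 8, $kH(K)=\sum_j\operatorname{Ent}(A_j)$. Entropy is at least the average of the conditional entropies. It thus suffices to prove $\sum_j\operatorname{Ent}(A_j)\ge k(1-\ln2)$ conditionally on each facet cone $\Gamma$.

On $\Gamma$, the density of $Y_*$ is proportional to $e^{-\ell}$. After changing signs, $Y_*=\sum_jA_jv_j$ over the vertices of the facet, and $\sum_j\mathbb EA_j=k$. On almost every line parallel to such a vertex $v_j$, the conditional law is a shifted standard exponential. The covariance matrix $\Sigma$ of $Y_*$ on $\Gamma$ therefore satisfies $\Sigma\succeq v_jv_j^\top$.

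Put $Z_j=v_j^\top\Sigma^{-1}(Y_*-\mathbb EY_*)$. This variable is centred and log-concave, with variance $v_j^\top\Sigma^{-1}v_j\le1$. Moreover,
$$\sum_j\mathbb E[A_jZ_j]=\mathbb E[Y_*^\top\Sigma^{-1}(Y_*-\mathbb EY_*)]=k.$$

Bubeck and Eldan (2015) prove that every centred log-concave real variable satisfies $\mathbb EZ^3\le2(\mathbb EZ^2)^{3/2}$. Exponential tilts preserve log-concavity, so $\Lambda(s)=\ln\mathbb Ee^{sZ_j}$ satisfies $\Lambda'''\le2(\Lambda'')^{3/2}$ on its domain. Integrating from zero gives
$$\Lambda''(s)\le(1-s)^{-2},\qquad\Lambda(s)\le-s-\ln(1-s)$$
for $s\in[0,1)$ in the domain. The domain is open, because log-concave laws have exponential tails. By monotone convergence it therefore contains $[0,1)$.

The Gibbs variational inequality now gives
$$\operatorname{Ent}(A_j)\ge\tfrac12\mathbb E[A_jZ_j]-\Lambda(\tfrac12)\,\mathbb EA_j\ge\tfrac12\mathbb E[A_jZ_j]-(\ln2-\tfrac12)\,\mathbb EA_j.$$
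Summing over $j$ yields $k(1-\ln2)$. ∎
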